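# Factorial Generative Stochastic Networks Sample a Cooled Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative stochastic networks (GSNs) are consistent when their reconstruction distribution is exact. In practice it is factorial, on the grounds that the true posterior has one dominant mode. We ask what a perfectly trained factorial GSN samples when that premise holds, namely when many pixels depend on a few continuous hidden factors. We identify the limiting stationary distribution for a broad class of pixelwise corruptions. The factors are sampled at a temperature between 1/2 and 1, and for each corruption exactly one factor density is reproduced correctly. Refilling a random fraction $m$ of the pixels gives temperature $1-m/2$, whatever the model. For binary pixels without a latent state, a temperature near 1 forces slow movement. A simple latent state removes this trade-off, and two additional calls to the same decoder remove the bias altogether. For factorial Gaussian outputs on a manifold, the bias survives as the noise vanishes.

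## 1 Introduction

A GSN generates samples by alternately corrupting and reconstructing its state (Bengio et al., 2014). Its consistency theorems, like those for denoising auto-encoders (Bengio et al., 2013; Alain et al., 2016), require the decoder to learn the joint posterior of the clean input. The accompanying image experiments learn only its marginals and sample them independently. Masked models that refill several positions at once do the same (Ghazvininejad et al., 2019). The argument offered for GSNs is that the posterior is nearly unimodal. If it is, and if training is perfect, which distribution does the chain sample?

Perturbation bounds do not answer this, because they need a one-step error much smaller than the inverse mixing time. Error bounds for parallel unmasking concern a single pass through the variables (Chen et al., 2025; Lavenant & Zanella, 2025). The bias of parallel Gibbs sampling has been computed for Gaussian targets (Johnson et al., 2013) and bounded under Dobrushin's condition (De Sa et al., 2016). Takabatake & Akaho (2026) study single-site pseudo-Gibbs chains, and Zhang et al. (2023) compare diagonal and full-covariance decoders experimentally. To our knowledge, the stationary distribution has not been identified for nonlinear factor models. Our contributions are the following.

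**1 – Intuition:** A factorial decoder keeps the drift of the exact chain but loses part of its variance (Section 2).

**2 – General theory:** We find the limiting distribution under pixelwise corruption, with an explicit temperature matrix (Theorem 1).

**3 – Dependency networks:** Under masking, the samples approach the data model with a cooled factor density, in total variation (Theorem 2).

**4 – Remedies:** A latent state gives arbitrarily small bias together with arbitrarily high speed. A half-sampling correction gives consistency (Corollary 3).

**5 – Example application:** With Gaussian outputs and vanishing noise, even the uniform distribution on a circle is sampled incorrectly (Section 4).

## 2 Why one mode is not enough

Suppose that $n$ pixels are independent given a factor $z$. A corrupted image locates $z$ to within about $n^{-1/2}$, so two pixels have posterior covariance of order $1/n$. Ignoring this looks harmless. However, there are $n^2$ pairs, and together they supply a constant fraction of the variance of each step in $z$. The simplest case can be solved directly.

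**Proposition 1.** ***If*** *the data are $n$ independent Bernoulli$(z)$ bits with $z\sim\mathrm{Beta}(c_1,c_0)$* ***and*** *each step masks every bit with probability $m\in(0,1)$ and refills the masked bits independently from their posterior marginals,* ***then*** *the stationary fraction of ones converges in law to $\mathrm{Beta}(c_1/T,c_0/T)$, where $T=1-m/2$.*

*Proof.* Let $c=c_0+c_1$ and let $x$ be the fraction of ones. If $h$ of the $v$ visible bits are ones, the predicted marginal is $(h+c_1)/(v+c)$. Given $v$, the mean change of $x$ is therefore $(n-v)(c_1-cx)/(n(v+c))$. To leading order its variance is $x(1-x)(1/v-1/n)$ from the mask, plus $x(1-x)(n-v)/n^2$ from the refill. Third absolute moments are $O(n^{-3/2})$. Hence $n$ times the expected change of a polynomial $\phi$ converges uniformly to
$$\frac m{1-m}\left[Tx(1-x)\phi''+(c_1-cx)\phi'\right].$$
The moments of any limit of stationary laws thus satisfy $M_r=M_{r-1}(c_1/T+r-1)/(c/T+r-1)$, which identifies it. ∎

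The density of the log-odds has been raised to the power $1/T$. The loss of variance is familiar as improper imputation (Rubin, 1987). Chains of point estimates are also known to exaggerate a prior in iterated learning (Griffiths & Kalish, 2007; Reali & Griffiths, 2010), and the extreme value $T=1/2$ is implicit in Hyvärinen's (2024) half-denoising. We now treat curved models and general corruptions, where the pixels retain a memory of earlier steps.

## 3 Factorial Generative Stochastic Networks

The factor $z$ lies in a compact connected smooth manifold $M$, of positive dimension and without boundary. There are $J$ types of pixels and $n$ pixels of each type, with values in a finite alphabet. Given $z$ the pixels are independent, and those of type $j$ have law $f_j(x|z)>0$. We assume that $z\mapsto f(z)=(f_j(\cdot|z))_j$ is a smooth embedding. Everything is fixed except $n$, which tends to infinity.

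Let $\mathcal H_z$ be the direct sum over $j$ of the mean-zero functions in $L^2(f_j(\cdot|z))$. The scores $s_\alpha=\partial_\alpha\log f$ define a map $s:T_zM\to\mathcal H_z$, and $g=s^*s$ is the Fisher metric. Densities and differential operators on $M$ refer to $g$, and repeated Greek indices are summed.

We write $P_p$ for the law of the pixels when $z$ has density $p$. The data follow $P_p$, with $p$ smooth and positive. The maximum likelihood factorial decoder is the product of the true posterior marginals. The *histogram* of an image is the list of its $J$ empirical distributions.

We use Laplace's method in the following form (see Tierney & Kadane, 1986). Let $\ell(z)$ be smooth, depend smoothly on a parameter in a compact set, and always have a unique, nondegenerate maximizer $\hat z$. Under the density proportional to $pe^{n\ell}$, a smooth function $\chi(z)$ has

- mean $\chi(\hat z)+c/n+O(n^{-3/2})$, with $c$ smooth in the parameter;
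- covariance $n^{-1}d\chi\,(-\ell'')^{-1}d\chi^{\top}+O(n^{-3/2})$;
- sub-Gaussian tails at scale $n^{-1/2}$.

All three statements are uniform in the parameter.

### 3.1 Comparing a chain with its exact counterpart

Our theorems share one argument. Diffusion limits along a manifold of fixed points go back to Ethier & Nagylaki (1980) and Katzenberger (1991), and smoothness of the limit map to Falconer (1983). We use the Poisson equation as in Mattingly et al. (2010). Comparison with a reversible chain spares us from computing the drift.

Embed $M$ in a finite-dimensional affine space. For $\varepsilon\to0$, consider two Markov chains $\xi\to\xi'$ in that space, called *exact* and *approximate*, with these properties.

**(a)** Near $M$ there are a smooth map $\Phi$ fixing $M$ pointwise and a smooth function $V\asymp\operatorname{dist}(\cdot,M)^2$, such that $V\circ\Phi\le\eta V$ for some $\eta\in(0,1)$.

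**(b)** Uniformly near $M$ and in both chains, $\xi'-\Phi(\xi)$ has mean $\varepsilon^2B(\xi)+O(\varepsilon^3)$ and third absolute moment $O(\varepsilon^3)$. Its norm exceeds any fixed $r>0$ with probability at most $e^{-c(r)/\varepsilon^2}$. Up to $O(\varepsilon^3)$, its covariance is $\varepsilon^2\Sigma(\xi)$ in the exact chain and $\varepsilon^2(\Sigma-\Xi)(\xi)$ in the approximate one. The fields $B,\Sigma,\Xi$ are smooth.

**(c)** For each neighbourhood of $M$ there is a $t_0$ such that the approximate chain lies in it after $t_0$ steps with probability at least $e^{-o(1/\varepsilon^2)}$, uniformly in the initial state.

**(d)** The exact chain is reversible for a law that converges weakly to $p$. This law has exponentially small mass outside each neighbourhood of $M$.

**Proposition 2.** ***If*** *(a)–(d) hold,* ***then*** *$\zeta=\lim_t\Phi^t$ is a smooth retraction of a neighbourhood onto $M$. Extend it arbitrarily elsewhere, and define on $M$*
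$$D=\tfrac12\,d\zeta\,\Sigma\,d\zeta^{\top},\qquad \mathcal E\phi=\Xi:\nabla^2(\phi\circ\zeta),\qquad L\phi=p^{-1}\operatorname{div}(pD\,d\phi)-\tfrac12\mathcal E\phi .$$
*Suppose that $L$ is elliptic, with invariant density $q$. A stationary approximate chain then has $E[\operatorname{dist}(\xi,M)^2\wedge1]=O(\varepsilon^2)$, and for smooth $\psi$,*
$$\Big|E\,\psi(\zeta(\xi))-\int\psi q\Big|\le C\varepsilon\,\|\psi\|_\infty^{1/2}\|\psi\|_{C^2}^{1/2}.\tag{1}$$
*Moreover, $\zeta(\xi_{\lfloor t/\varepsilon^2\rfloor})$ converges in finite-dimensional distributions to the stationary diffusion with generator $L$.*

*Proof.* *The retraction.* By (a), $|\Phi^{t+1}\xi-\Phi^t\xi|\le C\eta^{t/2}\operatorname{dist}(\xi,M)$. So $\zeta$ exists, and $|\Phi^t\xi-z|\le C|\xi-z|$ for $z\in M$. The latter shows that the powers of $d\Phi(z)$ are uniformly bounded. Along an orbit, $d\Phi$ differs from $d\Phi(\zeta(\xi))$ by a summable sequence, so $d\Phi^t$ is uniformly bounded too. By the chain rule and induction, each higher derivative of $\Phi^t$ grows at most polynomially in $t$. Interpolating with the exponential bound on $\Phi^{t+1}-\Phi^t$ gives convergence in every $C^r$ on a smaller neighbourhood.

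*Localization.* Let $N=\{V\le v_0\}$ with $v_0$ small. By (a) and (b), one step leaves $N$ with probability at most $e^{-c/\varepsilon^2}$. In stationarity,
$$P(\xi_0\notin N,\ \xi_{t_0}\in N)=P(\xi_0\in N,\ \xi_{t_0}\notin N)\le t_0e^{-c/\varepsilon^2}.$$
By (c), $P(\xi_0\notin N)$ is exponentially small. Since $\sqrt V$ is Lipschitz, for $\xi,\xi'\in N$ we have $V(\xi')\le\eta'V(\xi)+C|\xi'-\Phi(\xi)|^2$ with $\eta'<1$. Taking expectations gives $E[V1_N]=O(\varepsilon^2)$.

*The generator.* Put $F=\phi\circ\zeta$, so that $F\circ\Phi=F$. For $\xi\in N$, Taylor expansion at $\Phi(\xi)$ gives
$$\varepsilon^{-2}E[F(\xi')-F(\xi)\mid\xi]=\Big(B\cdot\nabla F+\tfrac12(\Sigma-\Xi):\nabla^2F\Big)(\zeta(\xi))+O\big((\varepsilon+\operatorname{dist}(\xi,M))\|\phi\|_{C^3}\big).\tag{2}$$
The exact chain satisfies (2) without $\Xi$. This defines an operator on $M$ that kills constants and has principal part $D$. By (d) it is symmetric in $L^2(p)$, so it equals $p^{-1}\operatorname{div}(pD\,d\phi)$. The main term of (2) is therefore $L\phi$.

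*The stationary law.* Solve $L\phi=\psi-\int\psi q$ with $\int\phi=0$. Schauder estimates and interpolation give
$$\|\phi\|_{C^3}^2\le C\|\phi\|_{C^{5/2}}\|\phi\|_{C^{7/2}}\le C\|\psi\|_{C^{1/2}}\|\psi\|_{C^{3/2}}\le C\|\psi\|_\infty\|\psi\|_{C^2}.$$
The left side of (2) has stationary mean zero, which proves (1).

Finally, apply (2) at step $i$ to $e^{(t-i\varepsilon^2)L}\psi$ and sum over $i$. The conditional mean of $\psi(\zeta(\xi_{\lfloor t/\varepsilon^2\rfloor}))$ given $\xi_0$ is then within $O(\varepsilon)$ of $e^{tL}\psi(\zeta(\xi_0))$ in $L^1$. The Markov property gives the last claim. ∎

### 3.2 Denoising auto-encoders with pixelwise noise

Corrupt every pixel independently through the same finite channel $\mathcal C(y|x)$. Discard outputs that never occur, and let $\tilde f_j=f_j\mathcal C$. Define a self-adjoint operator $0\le R\le I$ on $\mathcal H_z$, type by type, through
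$$(Ru)(x)=E\big[\,E[u(X)\mid\tilde X,z]\;\big|\;X=x\big].$$
It describes one round of corruption and reconstruction of a pixel when $z$ is known. Put
$$G=s^*Rs,\qquad\Gamma=\sum_{t\ge1}s^*R^ts .$$
The matrix $G$ is the Fisher information after corruption.

**Theorem 1.** ***If*** *some output $y_*$ has positive probability from every input* ***and*** *$z\mapsto\tilde f(z)$ is an embedding,* ***then*** *the factorial chain has a unique stationary distribution $\pi_n$. Under $\pi_n$ the histogram converges in law to $f(Z)$, where $Z$ has the invariant density $q$ of*
$$L\phi=p^{-1}\operatorname{div}(p\,\Gamma^{-1}d\phi)-\tfrac12\mathcal E\phi .$$
*The second-order operator $\mathcal E$ kills constants, does not depend on $p$, and has principal part $\Gamma^{-1}G\Gamma^{-1}$. One unit of time for $L$ corresponds to $n$ steps.*

Masking and salt-and-pepper noise satisfy both hypotheses at every rate in $(0,1)$.

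*Proof.* Every transition is possible through $y_*$, so $\pi_n$ is unique. Let $\mu$ and $\nu$ be the clean and corrupted histograms. The posterior of $z$ is proportional to $pe^{n\ell_\nu}$, where $\ell_\nu=\sum_{j,y}\nu_j(y)\log\tilde f_j(y|z)$. Given $z$, a pixel is reconstructed by the kernel
$$r_z(x|y)=f_j(x|z)\,\mathcal C(y|x)/\tilde f_j(y|z).$$
The exact decoder draws one posterior $z$ for all pixels, whereas the factorial decoder draws a fresh one for each pixel. In both cases $\mu$ is a Markov chain. We apply Proposition 2 to it, with $\varepsilon^2=1/n$. Condition (d) holds under $P_p$.

*Condition (a).* For $\nu$ near $\tilde f(M)$, the function $\ell_\nu$ has a unique nondegenerate maximizer $\hat z(\nu)$, with $-\ell_\nu''=G$ on $\tilde f(M)$. Set
$$\Phi(\mu)=\mu\,\mathcal C\,r_{\hat z(\mu\mathcal C)},\qquad V(\mu)=\min_z\mathrm{KL}(\mu\,\|\,f(z)),$$
with divergences summed over types. Let $1-\eta=\min_x\mathcal C(y_*|x)$. The channel is a mixture that gives weight $1-\eta$ to a constant channel. By convexity it contracts KL and $\chi^2$ divergences by $\eta$, and in particular $\|R\|\le\eta$. Since $\tilde f(z)r_z=f(z)$, for every $\mu$ and every maximizer $\hat z$ of $\ell_{\mu\mathcal C}$ we have
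$$V(\mu\,\mathcal C\,r_{\hat z})\le\mathrm{KL}(\mu\mathcal C\,\|\,\tilde f(\hat z))=\min_z\mathrm{KL}(\mu\mathcal C\,\|\,f(z)\mathcal C)\le\eta V(\mu).\tag{3}$$

*Condition (b).* Given $\mu$, the histogram $\nu$ is an average of independent bounded vectors. So is $\mu'$, given the corrupted image and, in the exact chain, $z$. Hoeffding's inequality, Laplace's method and Taylor expansion in $\nu$ give the required expansions and tails.

The two decoders have identical conditional means. Up to $O(n^{-3/2})$, their conditional covariances differ by the posterior covariance of $\nu r_z$. Differentiating $r_z$ gives $\tilde f\,\partial_\alpha r_z=f\,Us_\alpha$, where $U=I-R$. Thus on $M$,
$$\Xi=(G^{-1})^{\alpha\beta}\,(f\,Us_\alpha)\otimes(f\,Us_\beta).\tag{4}$$
Neither (4) nor $\Phi$ involves $p$, so $\mathcal E$ does not.

*Condition (c).* Far from $M$ the posterior can have several modes, and (3) does not apply to their average. We break ties at a small cost in probability.

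With high probability, a positive fraction of each type is corrupted to $y_*$. These pixels are decoded with all symbol probabilities bounded below. Let $\bar\mu$ be the conditional mean of the decoded histogram, and fix a small $\delta>0$. Any prescribed histogram within $O(\delta)$ of $\bar\mu$ has conditional probability at least $e^{-C\delta n}$ for large $n$. Indeed, the other pixels contribute within $\delta$ of their mean with probability at least $1/2$. The method of types then bounds below the probability that the $y_*$ pixels supply exactly the remaining counts.

Choose a maximizer $z_1$ of $\ell_{\bar\mu\mathcal C}$, and prescribe a rounding of $\mu^\delta=(1-\delta)\bar\mu+\delta f(z_1)$. We have
$$\ell_{\mu^\delta\mathcal C}(z_1)-\ell_{\mu^\delta\mathcal C}(z)\ge\delta\,\mathrm{KL}(\tilde f(z_1)\,\|\,\tilde f(z)).$$
So with high probability the next posterior concentrates at $z_1$, uniformly in $\bar\mu$, and the next conditional mean is $\bar\mu'=\mu^\delta\mathcal Cr_{z_1}+o(1)$. By (3) and uniform continuity of $V$,
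$$V(\bar\mu')\le\eta V(\bar\mu)+w(\delta)+o(1),$$
where $w(\delta)\to0$ as $\delta\to0$. Repeating this reaches a given neighbourhood of $M$ in $t_0$ steps, with $t_0$ independent of small $\delta$, and with probability at least $e^{-Ct_0\delta n}$. Since $\delta$ is arbitrary, (c) follows.

*The principal parts.* Write $\mu=f(1+u)$ with $u\in\mathcal H_z$. The score equation gives $d\hat z(u)=G^{-1}s^*Ru$, hence
$$d\Phi=R+UsG^{-1}s^*R .$$
Write $d\zeta=W^*$. The identity $\zeta\circ\Phi=\zeta$ gives $UW=Rs\,(G^{-1}s^*UW)$, so $W=U^{-1}RsK$ for some matrix $K$. The identity $W^*s=I$ then gives $K=\Gamma^{-1}$. Consequently
$$s^*UW=G\Gamma^{-1},\qquad W^*UW=\Gamma^{-1}(\Gamma-G)\Gamma^{-1}.$$
With (4), the first identity shows that $\mathcal E$ has principal part $\Gamma^{-1}G\Gamma^{-1}$.

In the stationary exact chain, $\mu$ and $\mu'$ are independent and identically distributed given the corrupted image. With $F=\phi\circ\zeta$, this gives
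$$\int pD(d\phi,d\phi)=\lim\tfrac n2E\,(F(\mu')-F(\mu))^2=\lim nE\operatorname{Var}(F(\mu')\mid\tilde X).$$
The variance given $z$ contributes $W^*UW$, and the variance due to $z$ contributes $\Gamma^{-1}G\Gamma^{-1}$. Since $\phi$ is arbitrary, $D=\Gamma^{-1}$. Finally, $\Gamma-G=s^*R^2U^{-1}s$ is positive definite because $Rs$ is injective. So $L$ is elliptic and Proposition 2 applies. ∎

Both chains feel $p$ through the same drift $\Gamma^{-1}d\log p$. The diffusion matrix is $\Gamma^{-1}$ for the exact chain and $T\Gamma^{-1}$ for the factorial one, where
$$T=I-\tfrac12\Gamma^{-1}G .$$
We call $T$ the *temperature*.

**Corollary 1.** ***If*** *Theorem 1 applies,* ***then*** *the eigenvalues of $T$ lie in $\big(\tfrac12,\tfrac{1+\|R\|}2\big]$, and $q=p$ holds for exactly one density $p$. For every other density,*
$$\liminf_n\|\pi_n-P_p\|_{TV}\ge\|q-p\|_{TV}>0 .$$

*Proof.* The first claim follows from $(1-\|R\|)\Gamma\le G<\Gamma$. Next, $L^*p=-\tfrac12\mathcal E^*p$, and the elliptic operator $\mathcal E$ has exactly one invariant density. The last claim is lower semicontinuity of total variation, applied to the histograms. ∎

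Bengio et al. (2014) use 40% salt-and-pepper noise. For a binary pixel this gives $\operatorname{Cov}(X,\tilde X)=0.6\operatorname{Var}X$ and $\operatorname{Var}\tilde X\ge\operatorname{Var}X$, so $\|R\|\le0.36$. With that corruption, *the temperature is between 0.5 and 0.68 in every direction, for every model of our form*.

A different channel can bring the temperature near 1, but only by slowing the chain.

**Corollary 2.** ***If*** *the pixels are binary with $f\ge c$* ***and*** *$T(z)$ has an eigenvalue at least $1-\delta$, where $\delta<c/2$,* ***then*** *$\Gamma^{-1}\le\frac{2\delta}{c-2\delta}\,g^{-1}$ at $z$.*

*Proof.* On type $j$, the operator $U$ is the scalar $U_j=\sum_y\mathcal C(y|0)\,\mathcal C(y|1)/\tilde f_j(y|z)$. Since $\tilde f_j\ge c\tilde f_{j'}$ for all $j,j'$, we have $\max U_j\le c^{-1}\min U_j$. Since $G\ge(\min U_j)\Gamma$, we have $\min U_j\le2\delta$. Hence $\Gamma=s^*(U^{-1}-I)s\ge(\frac c{2\delta}-1)g$. ∎

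### 3.3 Dependency networks with a persistent mask

What distinguishes a GSN from a denoising auto-encoder is that $H_{t+1}$ may depend on $H_t$. Let $H_t$ record a set of visible positions and their values. Fix $a,b\in(0,1)$ and $\lambda\ge0$, and iterate two steps.

- **Decode.** To form $X_t$, keep the visible pixels and fill the others independently. For $\lambda=0$, use the posterior marginals $\bar f(H_t)$. In general, split the visible pixels into $H'$ and $H''$ by fair coins and use
$$\bar f(H_t)+\tfrac\lambda2\big(\bar f(H')-\bar f(H'')\big).$$
Omit the correction if any of its entries exceeds $\tfrac12\min f$ in absolute value.
- **Encode.** To form $H_{t+1}$, hide each visible pixel with probability $a$, and reveal each masked pixel of $X_t$ with probability $b$.

The stationary mask rate is $m=a/(a+b)$, and the training problem is ordinary masked prediction. When $a+b=1$ the mask is drawn afresh at each step. For $\lambda=0$ this is the random-subset dependency network chain of Bengio et al. (2014), with factorial outputs and $m=a$. The correction is a form of half-sampling (McCarthy, 1969; Hartigan, 1969).

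Define the one-form
$$\tau_\gamma=g^{\alpha\beta}\sum_{j,x}f\,s_\alpha s_\beta s_\gamma .$$

**Theorem 2.** ***If*** *$\pi_n$ is the stationary distribution of $X_t$ in this GSN,* ***then*** *$\|\pi_n-P_q\|_{TV}\to0$, where $q$ is the invariant density of*
$$L=\frac a{1-m}\Big[T\Delta+\Big(\nabla\log p+\frac{1-T}2\,\tau\Big)\cdot\nabla\Big],\qquad T=1-\frac{a(1-\lambda^2)}2 .$$
*One unit of time for $L$ again corresponds to $n$ steps.*

*Proof.* The fully masked state can always be reached in one step. So $\pi_n$ is unique, and hence exchangeable within types. Let $\nu_j(x)$ be the number of visible pixels of type $j$ equal to $x$, divided by $n$. Write $[\nu_j]$ for the sum of its entries. We apply Proposition 2 to $\nu$, embedding $M$ by $(1-m)f$. The exact chain decodes from the joint posterior. It satisfies (d) because consecutive states are views of one data point through an exchangeable pair of masks.

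*Condition (a).* Let $\hat z(\nu)$ maximize $\ell_\nu=\sum_{j,x}\nu_j(x)\log f_j(x|z)$, and set
$$\Phi(\nu)_j=(1-a)\nu_j+b(1-[\nu_j])f_j(\hat z).\tag{5}$$
Adding nonnegative multiples of the $f_j(\hat z)$ preserves the maximizer. Since $bm=a(1-m)$, the residual $e_j=\nu_j-(1-m)f_j(\hat z)$ is mapped to $(1-a)e_j-b[e_j]f_j$. This map has eigenvalues $1-a$ and $1-a-b$, with eigenspaces that are orthogonal for $V=\sum e^2/f$. So (a) holds, and $\zeta=\hat z$.

*Condition (c).* After one step, a positive fraction of each type is masked with high probability. As in Theorem 1, at cost $e^{-C\delta n}$ we can prescribe that the next histogram be a rounding of $(1-\delta)\bar\nu+\delta(1-m)f(z_1)$. Here $\bar\nu$ is its conditional mean and $z_1$ maximizes $\ell_{\bar\nu}$.

The maximum at $z_1$ is now strict, and (5) keeps at least a fraction $1-a$ of its margin. For any fixed number of further steps, all three posteriors therefore concentrate at $z_1$ with high probability. The histogram then follows (5) up to $o(1)$ and approaches $(1-m)f(z_1)$ geometrically.

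*Condition (b).* The expansions follow as before. Represent a fluctuation of $\nu$ by its ratio to $f$, centered in each type, and let $Q$ be the orthogonal projection of $\mathcal H_z$ onto the scores. On $M$ we have $-\ell_\nu''=G=(1-m)g$. In units of $1/n$, hiding pixels contributes covariance $(1-m)a(1-a)I$, and revealing independent pixels contributes $(1-m)aI$. The shared posterior draw of the exact decoder adds
$$(bm)^2\,sG^{-1}s^*=(1-m)a^2Q .$$

The correction has mean exactly zero, by symmetry. The two halves have histograms $(\nu\pm\rho)/2$, where $\rho$ has independent centered entries with variances $\nu/n$. The score equation gives
$$\hat z(\nu\pm\rho)=\hat z(\nu)\pm G^{-1}\sum_{j,x}s\rho+O(|\rho|^2).$$
Half the difference of these estimates has leading covariance $G^{-1}/n$, which is also the posterior covariance of $z$. The correction thus restores a fraction $\lambda^2$ of the missing term. The approximate chain has covariance
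$$(1-m)\,a\,\big((2-a)I+\lambda^2aQ\big),\tag{6}$$
and the exact chain corresponds to $\lambda=1$. As $d\hat z=G^{-1}s^*$, we obtain
$$D=\frac a{1-m}\,g^{-1},\qquad\Xi=(1-\lambda^2)(1-m)a^2\,g^{\alpha\beta}\,\partial_\alpha f\otimes\partial_\beta f .$$

*The generator.* Let $F=\phi\circ\hat z$. Differentiating $F(f(z))=\phi(z)$ twice gives, at $f(z)$,
$$\nabla^2F[\partial_\alpha f,\partial_\beta f]=\partial_\alpha\partial_\beta\phi-\Big(\sum_{j,x}s_\gamma\,\partial_\alpha\partial_\beta f\Big)g^{\gamma\kappa}\partial_\kappa\phi .$$
The Christoffel symbols of the first kind of $g$ are $\sum s_\gamma\partial_\alpha\partial_\beta f-\tfrac12\sum fs_\alpha s_\beta s_\gamma$. The $g$-trace of the display is therefore $\Delta\phi-\tfrac12\tau\cdot\nabla\phi$. Since $F$ is homogeneous of degree zero, its Hessian at $(1-m)f$ carries an extra factor $(1-m)^{-2}$. Hence
$$\mathcal E=\frac{(1-\lambda^2)a^2}{1-m}\Big(\Delta-\tfrac12\tau\cdot\nabla\Big),$$
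which gives the stated $L$.

*Total variation.* Start in stationarity, condition on $H_0$, and put $z_0=\hat z(\nu_0)$. Let $u_t\in\mathcal H_{z_0}$ be $\sqrt n\,\nu_t/f(z_0)$, centered in each type. Then $Qu_0=0$ near $M$, and $u_0$ is tight by Proposition 2.

Fix a large $t$. By the central limit theorem and the delta method, $u_1,\dots,u_t$ approach a Gaussian autoregression with matrix $Q+(1-a)(I-Q)$ and noise (6), uniformly for bounded $u_0$. Let $\mu$ be the histogram of $X_t$. The final decoding adds covariance $m(I-Q)$ orthogonally to the scores. So $\sqrt n(\mu/f(z_0)-1)$ approaches
$$\mathcal N\Big((1-a)^tu_0,\ \ k_tQ+\big(1-(1-m)(1-a)^{2t}\big)(I-Q)\Big),\tag{7}$$
where $k_t\ge ct$ is a scalar depending only on $t,a,b,\lambda$.

For comparison, draw $z$ from the heat kernel $e^{h\Delta}(z_0,\cdot)$ with $h=(k_t-1)/(2n)$, and draw an image from the model given $z$. The same statistic now approaches $\mathcal N(0,k_tQ+I-Q)$. This is within $C(1-a)^t(1+\|u_0\|)$ of (7) in total variation.

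The comparison passes to the histograms themselves. Outside an exponentially unlikely event, both count vectors contain, conditionally and for each type, an independent multinomial summand with at least $cn$ trials and cell probabilities bounded below. A lattice shift $v$ therefore changes either law by $O(|v|/\sqrt n)$ in total variation. So each law is within $O(\delta)$ of its average over lattice cubes of side $\delta\sqrt n$, and the probabilities of these cubes approach the Gaussian ones. Now let $\delta\to0$.

Both images are exchangeable within types, so their distance equals that of their histograms. Let $q_{n,t}$ be the law of the comparison factor $z$ after averaging over $H_0$. We have shown that
$$\lim_{t\to\infty}\limsup_{n\to\infty}\|\pi_n-P_{q_{n,t}}\|_{TV}=0 .$$

For $|\chi|\le1$, the function $\psi=e^{h\Delta}\chi$ has $\|\psi\|_{C^2}\le C/h$. By (1),
$$\|q_{n,t}-e^{h\Delta}q\|_{TV}\le C(nh)^{-1/2}\le Ct^{-1/2}.$$
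Finally, $e^{h\Delta}q\to q$ in $L^1$ as $n\to\infty$. Letting $t\to\infty$ completes the proof. ∎

**Corollary 3.** *In Theorem 2:*

1. ***If*** *$\tau=-2\,d\log\omega$ for a density $\omega$,* ***then*** *$q\propto\omega\,(p/\omega)^{1/T}$. For fresh masks and no correction, the exponent is $2/(2-m)$.*
2. ***If*** *$\lambda=0$, $b=a^3$* ***and*** *$a\to0$,* ***then*** *$q\to p$ while the speed $a/(1-m)$ tends to infinity.*
3. ***If*** *$\lambda=1$,* ***then*** *$\|\pi_n-P_p\|_{TV}\to0$ for all $a$, $b$ and $p$.*

*Proof.* In the first case, $L$ is a multiple of $\Delta+\nabla\log q\cdot\nabla$ for the stated $q$. As $T\to1$, the bracket in $L$ converges smoothly to $\Delta+\nabla\log p\cdot\nabla$, and its invariant density converges to $p$ by elliptic regularity and uniqueness. Also $a/(1-m)=a(a+b)/b$, which gives the second claim. For $\lambda=1$ we have $T=1$, so $q=p$. ∎

The density $\omega$ is Hartigan's (1998) maximum likelihood prior; see also Takeuchi & Amari (2005). It exists, for example, when $M$ is a circle and $z\mapsto-z$ permutes the types, since $\tau$ then integrates to zero. For the Bernoulli model the same formula gives the flat measure on log-odds, in agreement with Proposition 1.

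The second statement should be compared with Corollary 2. The temperature depends on the fraction of the visible context that is replaced at each step. The speed also depends on how small that context is. A fresh mask ties these two quantities together, and a latent state separates them.

## 4 A Continuous Example

We turn to real-valued data on a manifold, the picture that motivates GSNs. Let $M\subset\mathbb R^d$ be a compact connected smooth submanifold without boundary. Now $g$ denotes the induced metric, and $p$ is a smooth positive density on $M$. Corrupt by $\mathcal N(0,\sigma^2I)$ noise. The maximum likelihood factorial Gaussian decoder matches the posterior mean and variance of each coordinate $x_i$. Let $\Pi$ be the projection onto the tangent space, and put
$$A=\sum_i\Pi_{ii}\,\nabla x_i\otimes\nabla x_i .$$

**Theorem 3.** ***If*** *$\sigma\to0$,* ***then*** *the stationary distribution of this chain converges weakly to the invariant density on $M$ of*
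$$L\phi=\tfrac12\Delta\phi+\tfrac12A:\operatorname{Hess}\phi+\big(\nabla\log p+\tfrac14\nabla\operatorname{tr}A\big)\cdot\nabla\phi .$$

*Proof.* The decoder's means and variances are bounded. The chain of corrupted states therefore satisfies Doeblin's condition, and the stationary law is unique. Apply Proposition 2 with $\varepsilon=\sigma$, with $V=\operatorname{dist}^2$, and with $\Phi=\zeta$ the nearest-point projection. Conditions (a) and (d) are immediate.

Laplace's method gives (b). At points of $M$ the posterior covariance is $\sigma^2\Pi+O(\sigma^3)$. So $\Sigma=2\Pi$, $D=g^{-1}$ and $\Xi=\Pi-\operatorname{diag}\Pi$.

For (c), one step reaches a fixed bounded set with probability at least $1/2$. Let $x$ lie in that set, let $z$ be a nearest point of $M$, and put $y=(1-\delta)x+\delta z$. Then
$$|y-z'|^2-|y-z|^2\ge\delta|z-z'|^2\qquad\text{for all }z'\in M.$$
The corruption lands within $\sigma$ of $y$ with probability at least $e^{-C\delta^2/\sigma^2}$. In that case the posterior, and hence the decoder, concentrates at $z$.

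It remains to compute $\mathcal E$. The function $F=\phi\circ\zeta$ has gradient $\nabla\phi$ on $M$ and is constant along normal lines. With $\mathrm{II}$ the second fundamental form, it follows that
$$\nabla^2F[v,v]=\operatorname{Hess}\phi[\Pi v,\Pi v]+2\langle\mathrm{II}(\Pi v,\nabla\phi),v\rangle .$$
For the $i$-th coordinate vector, $\Pi v=\nabla x_i$, and the last term equals $2\operatorname{Hess}x_i[\nabla x_i,\nabla\phi]=\nabla\Pi_{ii}\cdot\nabla\phi$. Since $\operatorname{tr}A=\sum_i\Pi_{ii}^2$,
$$\mathcal E\phi=\Delta\phi-A:\operatorname{Hess}\phi-\tfrac12\nabla\operatorname{tr}A\cdot\nabla\phi .$$
This gives the stated $L$, which is elliptic. ∎

For uniform data on the unit circle in the plane, $A=\cos^4z+\sin^4z$. Solving $L^*q=0$ gives
$$q(z)\propto(1+\cos^4z+\sin^4z)^{-1/2}.$$
The samples reveal the coordinate axes, however small the noise.

For general $M$, imitate an increase in image resolution by repeating each coordinate $k$ times and dividing by $\sqrt k$. This isometry replaces $A$ by $A/k$. As $k\to\infty$ the generator tends to $\tfrac12\Delta+\nabla\log p\cdot\nabla$, so *the sampled density tends to $p^2/\int p^2$*.

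## 5 Conclusion

A unimodal posterior does not justify a factorial decoder. The weak correlations that such a decoder discards carry a fixed share of the chain's variance along the hidden factors, and losing that share cools the stationary distribution. We have computed the effect and shown that, for masks, a latent state makes it small without slowing the chain, while half-sampling cancels it.

The analysis assumes ideal training and a fixed encoder. For discrete data it also assumes a fixed number of factors and pixel types. Walkback training, learned encoders and a growing factor dimension remain open.
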